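# The Impossibility Region for Detecting Rare and Weak Effects with Arbitrary Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a few among many tests are non-null, and that these tests have structure: they cluster in the classes of a covariate, form a subgraph, or follow any other joint law. The Higher Criticism (HC) may then fail where other tests succeed. We characterize the optimal phase diagram for every such structure. We attach to the signal a capacity, which is the best bound given by a weighted second moment argument, and we prove a converse to that argument. For monotone alternatives, the squared Hellinger affinity between the hypotheses lies between the capacity of the signal and the capacity of the same signal with its P-values multiplied by a universal constant. In the normal means model this locates the detection threshold to within an additive constant in the amplitude, for every law of the support. It therefore gives the rare/weak phase boundary exactly. We evaluate the boundary for nested covariates, where a single covariate already produces infinitely many phases.

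## 1. Background

The detection of rare and weak effects is well understood when the non-null tests are scattered independently. Ingster (1997) found the phase boundary for normal means, and Donoho and Jin (2004) showed that HC attains it. Cai and Wu (2014), Ditzhaus (2019) and Kotekal (2021) treated general mixtures. These results rest on the product form of the likelihood ratio.

Donoho and Kipnis (2021) studied the region where HC itself is powerless. They pointed out that other procedures can succeed inside this region when a covariate predicts where the effects occur. In their example the effects come in rows of $k$, and pooling each row divides the boundary by $k$. This raises a general question: once the effects have structure, where is *every* test powerless?

Sharp answers have been found one structure at a time. Examples include paths (Arias-Castro et al., 2008), submatrices (Butucea and Ingster, 2013; Goswami and Mukherjee, 2026), aligned signals (Chan and Walther, 2015), blocks (Kou and Walther, 2022) and stars (Narang, Perkins and Wee, 2026). General bounds, which match under further conditions, appear in Addario-Berry et al. (2010), Elimelech and Huleihel (2025), and Abdalla, Paouris and Vershynin (2026). The usual strategy is to bound a truncated second moment of the likelihood ratio and then search for a test that matches the bound.

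We prove that this search always succeeds, provided the truncation may depend on the small P-values that the signal produces. No symmetry, sparsity or independence is required of the signal. The loss is a constant factor in the P-values, which is invisible in a phase diagram.

The statement resembles the capacity criterion for percolation on trees (Lyons, 1992) and the fractional expectation threshold theorem (Frankston et al., 2021). Those results concern the existence of a structure, whereas ours concerns its detection.

## 2. Problem Formulation and Statement of the Main Results

### 2.1. Structured Rare/Weak Features

We observe P-values $\pi=(\pi_1,\dots,\pi_n)$. Let $U_1,\dots,U_n$ be iid $\mathrm{Unif}(0,1)$. We test

$$H_0:\ \pi_i=U_i\qquad\text{against}\qquad H_1:\ \pi_i=U_i\wedge V_i. \tag{1}$$

The *signal* $V$ is an arbitrary random vector in $(0,1]^n$, independent of $U$. Null tests have $V_i=1$. We assume that $\pi$ has a density $L$ under $H_1$. The alternative is *monotone* if $L$ is nonincreasing in each coordinate.

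Model (1) covers every alternative in which, given some latent variable, the $\pi_i$ are independent with nonincreasing densities. Indeed, if $G$ is a concave distribution function on $[0,1]$ with $G(0)=0$, then

$$\Pr(V_i>t)=\frac{1-G(t)}{1-t},\qquad 0\le t<1, \tag{2}$$

is nonincreasing, and $U_i\wedge V_i$ has law $G$. Apply this conditionally on the latent variable. The resulting alternative is monotone.

Let $A=\int\sqrt L$ be the Hellinger affinity. The smallest possible sum of Type I and Type II errors lies between $1-\sqrt{1-A^2}$ and $A$. Thus all tests are asymptotically powerless if and only if $A\to1$, and some test has full power if and only if $A\to0$.

### 2.2. Capacity

For vectors $v,v'$ with positive entries, put

$$K(v,v')=\prod_{i=1}^n\max\Big\{1,\frac1{v_i\vee v_i'}\Big\}.$$

With $V'$ an independent copy of $V$, define

$$\mathrm{Cap}(V)=\sup_{\varphi}\ \frac{\big(\mathbb E\,\varphi(V)^{2/3}\big)^3}{\mathbb E\,[\varphi(V)\varphi(V')K(V,V')]}\in[0,1]. \tag{3}$$

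The supremum is over bounded measurable $\varphi\ge0$ that are not almost surely zero. If $\varphi$ is the indicator of a set $\Omega$, the ratio is $\Pr(V\in\Omega)/\mathbb E[K\mid V,V'\in\Omega]$. The null P-values play no part in (3).

To see the connection with HC, note that

$$\mathbb E\,K(V,V')=1+\sum_{\emptyset\ne J\subset[n]}\ \int_{(0,1)^J}\frac{\Pr(V_i\le t_i,\ i\in J)^2}{\prod_{i\in J}t_i}\ \prod_{i\in J}\frac{dt_i}{t_i}.$$

When the $V_i$ are identically distributed, the terms with $|J|=1$ integrate $(n\Pr(V_1\le t))^2/(nt)$. For small $t$, this is the squared signal-to-noise ratio of HC at threshold $t$. The other terms do the same for several P-values at once. The weight $\varphi$ discounts atypical signals.

### 2.3. Impossibility of Detection

Throughout, $\lambda=2^{15}$. We have not tried to optimize constants.

**Theorem 2.1.** *For every $n$ and every monotone alternative of the form (1),*

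$$\mathrm{Cap}(V)\ \le\ A^2\ \le\ \mathrm{Cap}(\lambda V).$$

*The second inequality does not require monotonicity.*

The first inequality is a form of the classical second moment bound. The second is our main result: when that bound fails for the weaker signal $\lambda V$, a good test exists for $V$.

Now let $I$ be any random subset of $[n]$. Given $I$, let $Z_i\sim\mathcal N(\mu\mathbf 1\{i\in I\},1)$ independently, and let $\pi_i=\bar\Phi(Z_i)$, where $\bar\Phi=1-\Phi$. Write $A(\mu)$ for the affinity. Let $W^\mu$ be the vector equal to $\pi_i$ on $I$ and to $1$ off $I$.

**Theorem 2.2.** *For every $n$, every $\mu\ge0$ and every law of $I$,*

$$A(\mu+8)^2\ \le\ \mathrm{Cap}(W^\mu)\ \le\ A(\mu)^2 .$$

Adding Gaussian noise and rescaling shows that $A(\mu)$ is nonincreasing. Under the calibration $\mu_n=\sqrt{2r\log n}$, a shift by $8$ changes $r$ by $o(1)$. Hence, for every sequence of laws of $I$,

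$$\sup\{r: \text{all tests are powerless}\}=\sup\{r:\mathrm{Cap}(W^{\mu_n})\to1\},$$

$$\inf\{r: \text{some test has full power}\}=\inf\{r:\mathrm{Cap}(W^{\mu_n})\to0\},$$

where $r$ ranges over $(0,\infty)$.

The test supplied by these theorems is the likelihood ratio test, which uses the law of the signal. We make no claim about adaptation or computation.

## 3. Stylized Applications

### 3.1. Nested covariates

Arrange the $n$ tests as the leaves of a tree of fixed depth $d$. Each class at level $l-1$ splits into the same number $n^{\kappa_l+o(1)}$ of classes at level $l$, where $\sum_l\kappa_l=1$. The classes at level $d$ are single tests.

Each class at level $l$ is switched on independently with probability $n^{-\beta_l}$, where $0\le\beta_l<\kappa_l$. A test is non-null if all $d$ classes containing it are on. Non-null means equal $\sqrt{2r\log n}$. A non-null P-value is then at most $n^{-q}$ with probability $n^{-\alpha(q,r)+o(1)}$, where

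$$\alpha(q,r)=(\sqrt q-\sqrt r)_+^2 .$$

A *pattern* $F$ is a finite rooted tree whose leaves all have depth $d$, with a number $q_e\ge0$ at each leaf $e$. A *subpattern* is the pattern spanned by a nonempty set of leaves. Let $v_l$ be the number of vertices of $F$ at level $l$, and put

$$N(F)=\sum_l\kappa_lv_l-\sum_eq_e,\qquad S_r(F)=\sum_l(\kappa_l-\beta_l)v_l-\sum_e\alpha(q_e,r).$$

Consider the copies of $F$ in which each leaf $e$ has P-value at most $n^{-q_e}$. Their expected number has exponent $N(F)$ under the null. The expected number made of non-null tests has exponent $S_r(F)$.

Call $F$ *revealing at $r$* if $2S_r(F)>N(F)$ and $S_r(F')>0$ for every subpattern $F'$. Let $\rho^*$ be the infimum of those $r>0$ at which a revealing pattern exists.

**Theorem 3.1.** *All tests are asymptotically powerless if $0<r<\rho^*$. Some test has full power if $r>\rho^*$.*

For one covariate the boundary is explicit. Recall the Ingster–Donoho–Jin curve:

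$$\rho(\beta)=\begin{cases}(\beta-1/2)_+ & 0\le\beta\le3/4,\\ (1-\sqrt{1-\beta})^2 & 3/4<\beta<1.\end{cases}$$

**Corollary 3.2.** *For $d=2$,*

$$\rho^*=\inf_{j=1,2,\dots}\ \Big(\kappa_2+\frac{\kappa_1}j\Big)\,\rho\Big(\frac{\beta_2+\beta_1/j}{\kappa_2+\kappa_1/j}\Big). \tag{4}$$

The $j$th term corresponds to finding $j$ small P-values in one class. The term $j=1$ is the boundary of HC applied to all tests. The limit $j\to\infty$ is the boundary of HC inside one class that is known to be on.

Every integer is needed. Fix $j_0\ge1$ and take

$$\kappa_1=\tfrac14,\qquad \kappa_2=\tfrac34,\qquad \beta_1=\tfrac16,\qquad \beta_2=\tfrac23+\tfrac1{18j_0}.$$

Since $\rho$ is convex, the expression in (4) is convex in $x=1/j$. At $x=1/j_0$ the argument of $\rho$ is $8/9$, the derivative in $x$ vanishes, and the convexity is strict. So $j_0$ is the unique minimizer, and it remains so for nearby parameters. The phase diagram thus has infinitely many phases. In those with $j_0\ge2$, the optimal boundary lies strictly below both HC boundaries.

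### 3.2. Effects that form a given shape

Suppose that $I$ is uniform on an orbit of a group of permutations of $[n]$. Given $I$, let the non-null P-values be iid $\mathrm{Unif}(0,p)$. The indicators $\mathbf 1\{\pi_i\le p\}$ are sufficient. This model therefore includes the detection of an arbitrary graph planted at a random position in an Erdős–Rényi graph of density $p$.

**Corollary 3.3.** *If $\lambda p\le1$ and $I'$ is an independent copy of $I$, then*

$$\mathbb E\,(\lambda p)^{-|I\cap I'|}\ \le\ A^{-2}\ \le\ \mathbb E\,p^{-|I\cap I'|}.$$

In this range of $p$, the untruncated second moment gives the detection threshold of every planted graph up to a universal factor in the density.

## 4. Proof of Theorem 2.1

We write $\mathrm{Ent}$, $\mathrm{MI}$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, in natural units.

### 4.1. Coupling

Define the *level vector* $H\in\{0,1,2,\dots\}^n$ of $V$ by

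$$2^{-H_i-1}<V_i\le2^{-H_i}.$$

Write $t\preceq h$ if $t_i\in\{0,h_i\}$ for all $i$. Let $|t|$ be the size of the support of $t$, and put

$$w(t)=\prod_{i:\,t_i\ge1}2^{t_i-11},\qquad K_*(h,h')=\sum_{t\preceq h,\ t\preceq h'}w(t).$$

We couple the signal with a random piece $T$ of itself. We also allow the noise to depend on the signal, at a price.

**Theorem 4.1.** *Let $(V,U)$ have any joint law under which $H$ takes finitely many values and*

$$D_\pi=\mathrm{KL}\big(\mathrm{Law}(U\wedge V)\,\|\,\mathrm{Unif}^n\big),\qquad D_U=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(U\mid V)\,\|\,\mathrm{Unif}^n\big)$$

*are finite. Let $T\preceq H$ be conditionally independent of $(V,U)$ given $H$. Then*

$$\mathrm{Ent}(T\mid H)-\mathrm{MI}(T;H)+\mathbb E\log w(T)\ \le\ D_\pi+D_U. \tag{5}$$

The proof compares two posterior samples of $H$. If (5) failed, their overlap would have to be large at every noise level. A large overlap, however, forces the information in the data to grow as the noise decreases, and this growth would be too fast for the information to stay finite.

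### 4.2. Preliminaries

**Lemma 4.2.** *Let $\pi$ have a coordinatewise nonincreasing density $L$. Suppose that, in some coupling, $\pi_i\ge U_iW_i$ for all $i$, where $W\in(0,1]^n$ is independent of the uniform vector $U$. Then $\mathrm{Cap}(W)\le A^2$.*

*Proof of Lemma 4.2.* Let $f_v$ be the uniform density on $\prod_i(0,v_i]$, so that $\int f_vf_{v'}=K(v,v')$. Put $\tilde L=\mathbb Ef_W$ and $L_\varphi=\mathbb E[\varphi(W)f_W]$. Two applications of Hölder's inequality give

$$\mathbb E\varphi^{2/3}\le\int L_\varphi^{2/3}\tilde L^{1/3}\le\Big(\int L_\varphi^2\Big)^{1/3}\Big(\int\sqrt{\tilde L}\Big)^{2/3}.$$

Hence $\mathrm{Cap}(W)\le(\int\sqrt{\tilde L})^2$. By Cauchy–Schwarz and monotonicity,

$$\Big(\int\sqrt{\tilde L}\Big)^2\le A\,\mathbb E\,L(U_1W_1,\dots,U_nW_n)^{-1/2}\le A\,\mathbb E\,L(\pi)^{-1/2}=A^2.\qquad\square$$

**Lemma 4.3.** *If $\varphi\ge0$ is a finitely supported function of level vectors, then*

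$$\mathbb E[\varphi(H)\varphi(H')K(\lambda V,\lambda V')]\le\mathbb E[\varphi(H)\varphi(H')K_*(H,H')].$$

*Proof of Lemma 4.3.* We have $K(\lambda V,\lambda V')\le\prod_i(1+M(H_i,H_i'))$, where $M(a,b)=2^{(a\wedge b-14)_+}-1$. The matrix $M$ is positive semidefinite, being a nonnegative combination of the matrices $\mathbf 1\{a\ge c\}\mathbf 1\{b\ge c\}$. Also,

$$0\le M(a,b)\le2^{-14}\,2^{(a+b)/2}\,2^{-|a-b|/2}\,\mathbf 1\{a,b\ge1\}.$$

Since $\sum_{k\in\mathbb Z}2^{-|k|/2}<8$, the matrix $M$ is at most $M_*(a,b)=2^{a-11}\mathbf 1\{a=b\ge1\}$ in the semidefinite order. Tensor powers preserve the order between the positive semidefinite kernels $1+M$ and $1+M_*$. The $n$th tensor power of the latter is $K_*$. $\square$

The next lemma uses the matrix scaling of Sinkhorn (1964), in a variational form familiar from entropic transport (Feydy et al., 2019).

**Lemma 4.4.** *Let $H$ have a finitely supported law $\nu$. There are a probability vector $x$ with the same support and a random $T\preceq H$ such that, with $Z=\sum_{h,h'}x(h)x(h')K_*(h,h')$,*

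$$\log Z+2\,\mathrm{KL}(\nu\|x)=\mathrm{Ent}(T\mid H)-\mathrm{MI}(T;H)+\mathbb E\log w(T).$$

*Proof of Lemma 4.4.* Minimize $\log Z-2\sum_h\nu(h)\log x(h)$ over positive probability vectors on the support of $\nu$. The function tends to infinity at the boundary, so a minimizer exists. The function is invariant under scaling of $x$, so its gradient vanishes there:

$$x(h)\sum_{h'}K_*(h,h')x(h')=Z\,\nu(h).$$

Give $(H,T,H^\circ)$ the law $x(h)x(h^\circ)w(t)\mathbf 1\{t\preceq h,\ t\preceq h^\circ\}/Z$. Then $H$ has law $\nu$, and $H,H^\circ$ are conditionally iid given $T$. Computing the entropy of the triple in two ways gives

$$\mathrm{Ent}(T)+2\,\mathrm{Ent}(H\mid T)=\log Z-2\,\mathbb E\log x(H)-\mathbb E\log w(T).$$

Subtract $2\,\mathrm{Ent}(H)$ from both sides. $\square$

For the next two lemmas we work in the setting of Theorem 4.1. Put $m=\mathbb E|T|$. We assume $m>0$, since otherwise (5) is trivial.

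Let $Q_s$ be the law of $n$ iid variables with survival function $(1-y)^s$ on $(0,1)$. For $1<s\le2$, draw $\xi\sim Q_{s-1}$ independently of everything else, and set

$$U^s=U\wedge\xi,\qquad Y^s=V\wedge U^s.$$

Taking the minimum with $\xi$ maps the uniform law to $Q_s$. Hence $\mathrm{KL}(\mathrm{Law}(Y^s)\|Q_s)\le D_\pi$. Define

$$\Delta(s)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y^s\mid T)\,\|\,Q_s\big)-\mathbb E\log w(T)-10\,m\log2 .$$

The first term equals $\mathrm{MI}(T;Y^s)+\mathrm{KL}(\mathrm{Law}(Y^s)\|Q_s)$. Therefore $\Delta$ is bounded above on $(1,2]$, and

$$\mathrm{MI}(T;Y^s)\ge\Delta(s)+\mathbb E\log w(T)+10\,m\log2-D_\pi. \tag{6}$$

Given $T=t$, the vector $Y^s$ lies in the box $B_t=\{y:y_i\le2^{-t_i}\text{ for all }i\}$. Since

$$Q_s(B_t)\le\prod_{i:\,t_i\ge1}2^{1-t_i}=\frac{2^{-10|t|}}{w(t)},$$

we also have

$$\Delta(s)\ge\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y^s\mid T)\,\|\,Q_s(\cdot\mid B_T)\big)\ge0. \tag{7}$$

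Finally, define the *overlap*

$$\omega(s)=\mathbb E\sum_i\Pr(H_i\ge1\mid Y^s,T)^2\ \ge m.$$

The next proof resamples the signal from its posterior, a device used by Mossel et al. (2025) to prove the spread lemma.

**Lemma 4.5.** *For $1<s\le2$,*

$$\mathrm{Ent}(T\mid H)-\mathrm{MI}(T;H)\le-\mathrm{MI}(T;Y^s)+m+m\log\frac{\omega(s)}m.$$

*Proof of Lemma 4.5.* Write $Y=Y^s$. Let $\tilde H$ be a conditionally independent copy of $H$ given $(Y,T)$. Since $T$ and $Y$ are independent given $H$,

$$\mathrm{Ent}(T\mid H)=\mathrm{Ent}(T\mid H,Y)=\mathrm{MI}(T;\tilde H\mid H,Y)+\mathrm{Ent}(T\mid H,\tilde H,Y).$$

The first term on the right is at most

$$\mathrm{MI}((T,H);\tilde H\mid Y)=\mathrm{MI}(T;\tilde H\mid Y)=\mathrm{MI}(T;H\mid Y)=\mathrm{MI}(T;H)-\mathrm{MI}(T;Y).$$

For the second term, let $J$ be the intersection of the supports of $H$ and $\tilde H$. Then $\mathbb E|J|=\omega(s)$. Given $H$, the vector $T$ is determined by its support, which is a subset of $J$. Compare the conditional law of $T$ with the probability weights $\epsilon^{|t|}(1+\epsilon)^{-|J|}$. Gibbs' inequality gives

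$$\mathrm{Ent}(T\mid H,\tilde H,Y)\le m\log(1/\epsilon)+\epsilon\,\omega(s).$$

Take $\epsilon=m/\omega(s)$. $\square$

The last lemma plays the role of the relation between information and estimation error in Guo, Shamai and Verdú (2008). It remains valid when the noise depends on the signal.

**Lemma 4.6.** *For $1<s<s'\le2$,*

$$\omega(s')\le m+\frac{64\,(\Delta(s)+D_U)}{s'-s}.$$

*Proof of Lemma 4.6.* Realize $U^{s'}=U^s\wedge\xi'$ with an independent $\xi'\sim Q_{s'-s}$. Then $Y^{s'}=Y^s\wedge\xi'$.

Let $Q$ be the law of $(X,X')$, where $X\sim Q_s$ and $X'=X\wedge\xi'$. Under $Q$ and given $X'$, the indicators $\mathbf 1\{X_i>1/2\}$ are independent with means $\theta(X_i')$. Here $\theta(y)=1$ for $y>1/2$, and

$$\theta(y)=\frac{s'-s}{s'}\,(2-2y)^{-s}\ge\frac{s'-s}8\qquad\text{for }y\le1/2. \tag{8}$$

Put

$$b_i=\mathbf 1\{T_i=0\}\Pr(H_i\ge1\mid Y^{s'},T),\qquad\theta_i=\theta(Y_i^{s'}),\qquad\zeta_i=\mathbf 1\{Y_i^s>1/2\}.$$

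We choose $b_i$ as a function of $(Y^{s'},T)$ that takes values in $[0,1]$ and vanishes when $Y_i^{s'}>1/2$. Let $\Sigma=\mathbb E\sum_ib_i^2\theta_i$.

We use two standard facts. A Bernoulli$(\theta)$ variable $\zeta$ satisfies $\mathbb Ee^{x(\zeta-\theta)}\le e^{\theta x^2}$ for $|x|\le1$. Also, if $f$ is bounded and $\mathbb E_{P'}e^f\le1$, then $\mathbb E_Pf\le\mathrm{KL}(P\|P')$.

First condition on $T$, and compare the law of $(Y^s,Y^{s'})$ with $Q(\cdot\mid X\in B_T)$. In both laws the second vector arises from the first by the same kernel. By (7), the average relative entropy is at most $\Delta(s)$. Conditioning $Q$ on $B_T$ does not affect the coordinates with $T_i=0$. The two facts, with $x_i=-b_i/4$, give

$$\frac14\,\mathbb E\sum_ib_i(\theta_i-\zeta_i)\le\Delta(s)+\frac\Sigma{16}. \tag{9}$$

Next condition on $(V,T)$, and compare the law of $(U^s,U^{s'})$ with $Q$. By data processing, the average relative entropy is at most $D_U$. Take $x_i=\mathbf 1\{H_i=0\}\,b_i/4$, which is a function of $(V,T,U^{s'})$. Whenever $x_i\ne0$ we have $Y_i^{s'}\le1/2<V_i$, so that $Y_i^{s'}=U_i^{s'}$ and $\zeta_i=\mathbf 1\{U_i^s>1/2\}$. Thus

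$$\frac14\,\mathbb E\sum_{i:\,H_i=0}b_i(\zeta_i-\theta_i)\le D_U+\frac\Sigma{16}. \tag{10}$$

Add (9) and (10). Since $\zeta_i=0$ when $H_i\ge1$, the left sides sum to

$$\frac14\,\mathbb E\sum_i\mathbf 1\{H_i\ge1\}\,b_i\theta_i=\frac\Sigma4,$$

where the equality follows by conditioning on $(Y^{s'},T)$. Therefore $\Sigma\le8(\Delta(s)+D_U)$. Since $\omega(s')=m+\mathbb E\sum_ib_i^2$, the claim follows from (8). $\square$

### 4.3. Proof of Theorem 4.1

For $k\ge0$, put

$$s_k=1+2^{-k},\qquad u_k=1+\frac{\Delta(s_k)+D_U}m.$$

The sequence $u_k$ is bounded and at least $1$. Choose $k$ to maximize $2^{-k}u_k$. Then $u_{k+1}\le2u_k$ and $2^k\le u_k$. Lemma 4.6, with $s=s_{k+1}$ and $s'=s_k$, gives

$$\omega(s_k)/m\le2^{k+7}u_{k+1}\le2^8u_k^2 .$$

Since $2\log u\le2\log2+u-2$, it follows that

$$m+m\log\frac{\omega(s_k)}m\le10\,m\log2+\Delta(s_k)+D_U.$$

Insert this bound and (6) into Lemma 4.5 at $s=s_k$. The terms $\Delta(s_k)$ and $10\,m\log2$ cancel, leaving (5). $\square$

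### 4.4. Completion of the proof of Theorem 2.1

The first inequality is Lemma 4.2, because $U_i\wedge V_i\ge U_iV_i$.

For the second, let $P$ be the law of $(V,U)$ in (1), and let $\nu_0$ be the law of $H$ under $P$. Put

$$A_\ell=\mathbb E_P\big[L(\pi)^{-1/2}\,\mathbf 1\{\max_iH_i\le\ell\}\big].$$

Then $A_\ell\uparrow A>0$. For large $\ell$, define a probability law $R$ by

$$\frac{dR}{dP}=\frac{L(\pi)^{-1/2}\,\mathbf 1\{\max_iH_i\le\ell\}}{A_\ell}.$$

Let $\nu$ be the law of $H$ under $R$, and compute $D_\pi$ and $D_U$ under $R$.

Under $R$, the density of $\pi$ is at most $\sqrt L/A_\ell$. So $\log L(\pi)$ is integrable, and

$$D_\pi\le\tfrac12\,\mathbb E_R\log L(\pi)-\log A_\ell.$$

By the chain rule and data processing,

$$\mathrm{KL}(\nu\|\nu_0)+D_U\le\mathrm{KL}(R\|P)=-\tfrac12\,\mathbb E_R\log L(\pi)-\log A_\ell.$$

Take $x$, $Z$ and the conditional law of $T$ given $H$ from Lemma 4.4, and apply Theorem 4.1 under $R$. Together with the last two displays, this gives

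$$\log Z+2\,\mathrm{KL}(\nu\|x)+\mathrm{KL}(\nu\|\nu_0)\le-2\log A_\ell.$$

By Jensen's inequality,

$$2\,\mathrm{KL}(\nu\|x)+\mathrm{KL}(\nu\|\nu_0)\ge-3\log\sum_hx(h)^{2/3}\nu_0(h)^{1/3}.$$

Now set $\varphi=x(H)/\nu_0(H)$, which is a bounded function of $\lambda V$. The last sum equals $\mathbb E_P\,\varphi^{2/3}$. By Lemma 4.3, the denominator in (3) for $\lambda V$ is at most $Z$. Hence $\mathrm{Cap}(\lambda V)\ge A_\ell^2$. Let $\ell\to\infty$. $\square$

## 5. Proofs of the Remaining Results

**Lemma 5.1.** *Let $(V',W')$ be an independent copy of a pair $(V,W)$ of positive random vectors. If*

$$\mathbb E[K(V,V')^{-2}\mid W,W']\le K(W,W')^{-2}\quad\text{a.s.},$$

*then $\mathrm{Cap}(V)\le\mathrm{Cap}(W)$.*

*Proof of Lemma 5.1.* Given $\varphi$, put $\psi(W)=\mathbb E[\varphi(V)^{2/3}\mid W]^{3/2}$. The two numerators in (3) agree. By Hölder's inequality,

$$\psi(W)\psi(W')\le\mathbb E[\varphi(V)\varphi(V')K(V,V')\mid W,W']\cdot\mathbb E[K(V,V')^{-2}\mid W,W']^{1/2}.$$

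Multiply by $K(W,W')$ and take expectations. $\square$

### 5.1. Proof of Theorem 2.2

Write $W=W^\mu$. The second inequality is Lemma 4.2, with $U_i=\pi_i$ off $I$ and fresh uniform variables on $I$.

For the first, let $V$ be the signal given by (2) at amplitude $\mu+8$. By Theorem 2.1, it suffices to show that $\mathrm{Cap}(\lambda V)\le\mathrm{Cap}(W)$.

Condition on $I$ and fix $i\in I$. Let $t=\bar\Phi(z)$ with $z\ge0$, and let $u=t/(2\lambda)$. Since $\bar\Phi(z+5)\le e^{-25/2}\,t\le u$,

$$\frac{\Pr(V_i>u)}{\Pr(W_i>t)}\le\frac{\Phi(z-\mu-3)}{(1-u)\,\Phi(z-\mu)}\le\frac{\Phi(z-3)}{(1-u)\,\Phi(z)}. \tag{11}$$

The second step uses the log-concavity of $\Phi$. Log-concavity also gives $\bar\Phi(z-3)/\bar\Phi(z)\ge2\bar\Phi(-3)>3/2$, and hence $\Phi(z-3)/\Phi(z)\le1-t/2$. So (11) is at most $1$ for all $z\ge0$. At $z=0$ it is at most $2\Phi(-3)/(1-u)<1/16$.

Couple $V_i$ and $W_i$ by their quantiles. On the event $W_i>1/2$, redraw $V_i$ independently from its conditional law given that event. There are two cases.

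- If $W_i\le1/2$, then $\lambda V_i\le W_i/2$.
- If $W_i>1/2$, then $\Pr(\lambda V_i>1/4\mid W_i)\le1/16$.

In both cases $\mathbb E[(\lambda V_i\wedge1)^2\mid W_i]\le W_i^2/2$.

Use this coupling independently for each $i\in I$. Given two independent copies $W,W'$, the factors of $K(\lambda V,\lambda V')^{-2}$ are independent. For $i\in I\cap I'$, the $i$th factor has conditional mean at most

$$(W_i^2+W_i'^2)/2\le(W_i\vee W_i')^2.$$

All other factors equal $1$ in both kernels. Lemma 5.1 completes the proof. $\square$

### 5.2. Proof of Theorem 3.1

Write $|F|$ for the number of leaves of $F$, and $|q|=\sum_eq_e$. An embedding of $F$ in the tree of tests is *realized* if each leaf $e$ goes to a non-null test with P-value at most $n^{-q_e}$. Let $X_F$ count the realized embeddings. We use the expansion

$$K(W,W')=\sum_{J\subset I\cap I'}\ \prod_{i\in J}\Big(\frac1{W_i\vee W_i'}-1\Big). \tag{12}$$

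*Full power.* By Theorem 2.2, it suffices to show that $\mathrm{Cap}(W)\to0$ at any $r$ that has a revealing pattern $F$. Raising each $q_e$ to at least $r$ keeps $F$ revealing, so assume all $q_e>0$. There are $n^{N(F)+|q|+o(1)}$ embeddings, and $\mathbb EX_F=n^{S_r(F)+o(1)}$.

Embeddings that share no class below the root are realized independently. Consider the pairs that share $c_l$ classes at level $l$, with $c_1\ge1$, and whose shared leaves form the part $F'$ of the first copy. Their contribution to $\mathbb EX_F^2/(\mathbb EX_F)^2$ is at most

$$n^{-\sum_l(\kappa_l-\beta_l)c_l+\sum_{e\in F'}\alpha(q_e,r)+o(1)}.$$

The exponent is at most $-S_r(F')+o(1)$ if some leaf is shared, and at most $-(\kappa_1-\beta_1)+o(1)$ otherwise. By Chebyshev's inequality, the event $\Omega=\{X_F\ge\mathbb EX_F/2\}$ has probability tending to one.

Normalize $\varphi$ so that the denominator in (3) equals $1$. Then $\mathbb E\varphi\le1$, because $K\ge1$. Each set $J$ in (12) is the image of at most $|F|!$ embeddings $\iota$. Thus, for some $c_F>0$, Cauchy–Schwarz gives

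$$1\ge c_F\,n^{|q|}\sum_\iota\big(\mathbb E[\varphi\,\mathbf 1\{\iota\text{ is realized}\}]\big)^2\ge n^{2S_r(F)-N(F)+o(1)}\,\big(\mathbb E[\varphi\mathbf 1_\Omega]\big)^2 .$$

Consequently, uniformly in $\varphi$,

$$\mathbb E\varphi^{2/3}\le\big(\mathbb E[\varphi\mathbf 1_\Omega]\big)^{2/3}+\Pr(\Omega^c)^{1/3}\to0.$$

*Powerlessness.* A single leaf with $q=r$ is revealing when $r>1$, so $\rho^*\le1$. Fix $r<r_1<\rho^*$. There is $c\in(0,1)$ such that, for all small $\delta>0$,

$$\alpha(q+4\delta,r_1)\le(1-c)\,\alpha(q,r),\qquad0\le q\le5. \tag{13}$$

Fix such a $\delta<c(\kappa_d-\beta_d)$, and consider only patterns with all $q_e\in\delta\mathbb Z\cap[0,5]$. At most $C^f$ of them have $f$ leaves, where $C=C(d,\delta)$. For large $n$, all of them satisfy $\mathbb EX_F\le n^{S_r(F)+\delta|F|/2}$.

Let $\Omega$ now be the event that $\min_iW_i\ge n^{-5}$ and that $X_F\le n^{S_r(F)+\delta|F|}$ for all these patterns. Since $\alpha(5,r)>1$, Markov's inequality and a union bound give $\Pr(\Omega)\to1$.

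Suppose that $\Omega$ holds and $X_F>0$. Every subpattern $F'$ then has $X_{F'}\ge1$, so $S_r(F')\ge-\delta|F'|$. Let a subscript $+$ indicate that each $q_e$ is raised by $4\delta$. By (13),

$$S_{r_1}(F'_+)\ge(1-c)S_r(F')+c(\kappa_d-\beta_d)|F'|>0.$$

Since $F_+$ is not revealing at $r_1$, we conclude that

$$2S_r(F)\le2S_{r_1}(F_+)\le N(F_+)=N(F)-4\delta|F|. \tag{14}$$

On $\Omega$, bound each factor in (12) by $\sum_qn^{q+\delta}\mathbf 1\{W_i\vee W_i'\le n^{-q}\}$, where $q$ runs over the grid. A fixed embedding of $F$ is realized in $W'$ with probability at most $n^{S_r(F)-N(F)-|q|+\delta|F|}$. So on $\Omega$, using (14),

$$\mathbb E[K(W,W')\mid W]-1\le\sum_{F:\,X_F>0}n^{2S_r(F)-N(F)+3\delta|F|}\le\sum_{f\ge1}C^fn^{-\delta f}\to0.$$

Taking $\varphi=\mathbf 1_\Omega$ gives $\mathrm{Cap}(W)\to1$, and Theorem 2.2 gives $A\to1$. $\square$

### 5.3. Proof of Corollary 3.2

The quantity $2S_r-N$ is additive over the level-one classes of a pattern. If a revealing pattern exists, there is therefore one with a single such class. Let it have $j$ leaves. As before, we may assume that all $q_e\ge r$.

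Both $S_r$ and $2S_r-N$ are then concave and symmetric in the numbers $z_e=\sqrt{q_e}$. Replacing these by their average $z$ keeps both quantities positive. With equal thresholds, $S_r$ is an affine function of the number of leaves. It is positive at $0$ and at $j$, so the subpattern conditions hold automatically.

Put $\kappa=\kappa_2+\kappa_1/j$ and $\beta=\beta_2+\beta_1/j$. The two remaining conditions are

$$(z-\sqrt r)^2<\kappa-\beta,\qquad 2r-(z-2\sqrt r)^2>2\beta-\kappa.$$

Under the first condition, the supremum of the left side of the second is approached at $z=\min\{2\sqrt r,\ \sqrt r+\sqrt{\kappa-\beta}\}$. For $r\le\kappa-\beta$, a solution exists exactly when $r>\beta-\kappa/2$. For $r>\kappa-\beta$, one exists exactly when $\sqrt r>\sqrt\kappa-\sqrt{\kappa-\beta}$. Together these say that $r>\kappa\rho(\beta/\kappa)$. $\square$

### 5.4. Proof of Corollary 3.3

Let $W$ equal $p$ on $I$ and $1$ off $I$. Then $\pi$ has the law of $(U_iW_i)_{i\le n}$. Lemma 4.2, with the choice $\varphi=1$ in (3), gives the upper bound on $A^{-2}$.

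The signal given by (2) satisfies $V\le W$. By Theorem 2.1 and Lemma 5.1,

$$A^2\le\mathrm{Cap}(\lambda V)\le\mathrm{Cap}(\lambda W).$$

The functional $\mathbb E\varphi^{2/3}$ is concave. The denominator in (3) is convex, because $K$ is positive semidefinite. Both are invariant under the group. Averaging $\varphi$ over the group therefore cannot decrease the ratio, and it makes $\varphi$ constant. Hence $\mathrm{Cap}(\lambda W)=1/\mathbb E(\lambda p)^{-|I\cap I'|}$. $\square$
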